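# The Kronecker Eigensystem and Linear Analogies Survive Dependence Between Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korchinski, Karkada, Bahri and Wyart explain word analogies by describing each word with $d$ binary attributes that act independently on its context. The matrix $M(x,y)=P(x,y)/P(x)P(y)$ is then a Kronecker product and can be diagonalized. We replace independence by weak dependence. Attributes may interact in any pattern and at any order, provided that the total coupling of each one is at most a small constant $\varepsilon$ that does not depend on $d$. This allows the entries of $M$ to change by factors exponential in $d$. We prove that (i) each of the $2^d$ normalized eigenvalues stays within $O(\varepsilon)$ of its Kronecker value, with no gap assumption; (ii) after division by the leading eigenvector, isolated leading eigenspaces keep their Kronecker form up to $O(\varepsilon)$ at every word; and (iii) when the attribute band is isolated, nearest-neighbor search solves every analogy. For independent, symmetric attributes with random signals, we also compute the limiting analogy accuracy at embedding dimension $e^{\kappa d}$, for every $\kappa>0$.

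## 1. Introduction and Motivation

Word embeddings answer many analogy questions by vector arithmetic: the vector nearest to $W_{\rm king}-W_{\rm man}+W_{\rm woman}$ tends to be $W_{\rm queen}$ [2]. Korchinski et al. [1] trace this to a factorization of word statistics. Their theorem states that, for independent attributes, the eigenvectors of $M$ are Kronecker products of two-dimensional vectors, and the eigenvalues are the corresponding products of scalars. They deduce approximate analogies from $M$ when the attribute signals are weak and of similar size, and the embedding dimension is $K\le d+1$.

Exact independence is a strong requirement. The gender of a word, for instance, may carry some information about the occupations mentioned near it. If every attribute has a fixed amount of such coupling, $\log M$ changes by order $d$. An entrywise comparison with a Kronecker product is then useless, and it is unclear whether any of the theorem remains. We show that it holds with errors that do not grow with $d$.

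## 2. Our Contributions

(1). We extend the theorem of [1] to weakly dependent attributes, for arbitrary asymmetries and for signal strengths bounded away from 1 (Theorem 1). The result covers all eigenvalues, with multiplicity, and all eigenvectors. At zero coupling it is the original theorem. The order of the error is optimal.

(2). We prove that, when the attribute band is isolated, the normalized embedding of dimension $d+1$ solves every analogy, including those that change many attributes at once (Theorem 2). The signals need not be weak.

(3). For independent, symmetric attributes, we determine the accuracy far beyond $K=d+1$ (Theorem 3). It tends to one even at exponentially large dimensions, for signals that are strong and broadly distributed.

## 3. Related Work

Early explanations of analogies connect embeddings to the pointwise mutual information (PMI), $\log M$ [3], and derive parallelograms from assumptions on ratios of co-occurrence probabilities [4, 5]. The attribute model [1] is the closest work to ours. Its Appendix A5 introduces pairwise couplings, but studies only the PMI and treats the normalizing factors as constant to leading order. We cover the weakly coupled form of that model for $M$ itself, with its exact normalization.

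Later work obtains embedding geometry from exact structure of other kinds: translation symmetry [6], tree distance [7], and invariance under a general group [8]. On the hypercube, the result of Storan et al. [8] applies when $M(x,y)$ depends only on the products $x_ky_k$. A single coupling $x_ky_l+x_ly_k$ breaks this invariance. They also conjecture that analogies persist because single-attribute modes occupy the leading dimensions. Theorem 3 shows that these modes may form an exponentially small fraction of the coordinates.

Our tools come from statistical mechanics. Absolutely summable Fourier expansions are a classical way to treat weakly interacting spins [9, 10]. Solving for the logarithm of a positive eigenvector follows Kirkwood and Thomas [11]. Stability of spectral bands is known for lattice transfer matrices, Glauber dynamics and quantum spin systems [12, 13, 14]. Here there is no lattice, and unequal signals make the bands overlap. To our knowledge, the matching of individual eigenvalues in this setting is new, as are the analogy guarantees.

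## 4. A model with dependent attributes

Words are points $x\in\{\pm1\}^d$. The independent model of [1] is

$$
M_0(x,y)=\prod_{k=1}^dP^{(k)}(x_k,y_k),\qquad
P^{(k)}=\begin{pmatrix}1+s_k&1-q_ks_k\\1-q_ks_k&1+q_k^2s_k\end{pmatrix}.
$$

We assume $0<q_k\le1$ and $0<s_k\le\bar s<1$. Let $\lambda_+^{(k)}>\lambda_-^{(k)}$ be the eigenvalues of $P^{(k)}$, with unit eigenvectors $v_+^{(k)}>0$ and $v_-^{(k)}$. Put $\sigma_k=\lambda_-^{(k)}/\lambda_+^{(k)}$. Let $u_k$ be the function $v_-^{(k)}/v_+^{(k)}$, rescaled to take the values $1$ and $-t_k$ with $0<t_k\le1$. Appendix A1 checks that

$$
0<\sigma_k\le\bar s,\qquad t_k\ge1/6. \tag{1}
$$

When $q_k=1$, we have $\sigma_k=s_k$ and take $u_k(x_k)=x_k$. For $S\subseteq[d]$, define

$$
\sigma_S=\prod_{k\in S}\sigma_k,\qquad u_S(x)=\prod_{k\in S}u_k(x_k),\qquad \varphi_0=\bigotimes_kv_+^{(k)}.
$$

The theorem of [1] says that $M_0$ has eigenvectors $\varphi_0u_S$, with eigenvalues proportional to $\sigma_S$. We list these numbers as $1=\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$.

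**Measuring dependence.** Every function of two words has a unique expansion

$$
F(x,y)=\sum_{S,S'}\hat F(S,S')\,u_S(x)u_{S'}(y).
$$

Let $F_{[k]}$ collect the terms with $k\in S\cup S'$, and set

$$
\|F\|_1=\sum_{S,S'}|\hat F(S,S')|,\qquad \|F\|_*=\max_k\|F_{[k]}\|_1 .
$$

We use the same notation for functions of one word. Any symmetric matrix with positive entries can be written as

$$
M(x,y)=M_0(x,y)\,e^{\Phi(x,y)}, \tag{2}
$$

with $\Phi$ symmetric. Our hypothesis is $\|\Phi\|_*\le\varepsilon$: the extra terms of the PMI that involve any one attribute have total weight at most $\varepsilon$. Their weight over all attributes may be of order $\varepsilon d$.

**Pairwise couplings.** Appendix A5 of [1] considers

$$
P(x,y)=Z(x)Z(y)\prod_{k,l}(1+s_{kl}x_ky_l), \tag{3}
$$

where $s_{kl}=s_{lk}$, $s_{kk}=s_k$, and $Z$ makes the word frequencies uniform. Suppose that $\sum_{l\ne k}|\operatorname{artanh}s_{kl}|\le\varepsilon$ for every $k$, with $\varepsilon$ small. Appendix A2 shows that (2) then holds with $q_k=1$ and $\|\Phi\|_*=O(\varepsilon)$, uniformly in $d$.

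## 5. Eigensystem of the co-occurrence matrix

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_j$ and $v_1>0$.

**Theorem 1.** *There are $\varepsilon_0,C>0$, depending only on $\bar s$, such that the following hold for every $d$ whenever $\|\Phi\|_*\le\varepsilon\le\varepsilon_0$.*

*(a) For every $j\le2^d$,*

$$
\left|\frac{\lambda_j}{\lambda_1}-\sigma_{(j)}\right|\le C\varepsilon .
$$

*(b) The leading eigenvector is $v_1=\varphi_0e^h$ with $\|h\|_*\le C\varepsilon$. For every $j$, the coefficients in $v_j=v_1\sum_Sc_Su_S$ satisfy*

$$
\sum_S\left|\sigma_S-\frac{\lambda_j}{\lambda_1}\right||c_S|\le C\varepsilon\sum_S|c_S| .
$$

*(c) Suppose that $\delta=\sigma_{(K)}-\sigma_{(K+1)}>C\varepsilon$. Then the span of $v_1,\dots,v_K$ has a basis $v_1f_S$, indexed by the $K$ sets with largest $\sigma_S$, such that*

$$
\max_x|f_S(x)-u_S(x)|\le C\varepsilon/\delta .
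$$

**Proof sketch.** Conjugating $M/\lambda_1$ by $v_1$ gives a reversible Markov operator $T$. Averaging over one attribute at a time shows that $T$ is close to the diagonal operator $u_S\mapsto\sigma_Su_S$ in both of our norms. This gives (b) and (c).

Part (a) needs more, because the $u_S$ are not orthogonal for the stationary law and the spectrum may have no gaps. We compare $T$ with a Glauber dynamics that has the same stationary law and updates attribute $k$ at rate $-\log\sigma_k$. The eigenvalues of its generator are monotone in the rates. Rounding the rates to a grid opens gaps, which lets us count eigenvalues. The full proof is in Appendices A1 and A2.

**Uniform frequencies.** If all words are equally frequent and $q_k=1$, then $v_1$ is constant. In this case the proof gives an explicit bound: for $\varepsilon\le(1-\bar s)/10$,

$$
2^{-d}\|M-M_0\|_{\rm op}\le\frac{3\varepsilon}{1-\bar s}. \tag{4}
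$$

**The error has optimal order.** Take $d=3$, $q_k=1$ and $s_k=s$. Adding $a(x_1y_2+x_2y_1)$ to $M_0$ splits two normalized eigenvalues into $s\pm a$. Adding instead $a(x_1y_2y_3+y_1x_2x_3)$ turns the eigenvector $x_1$ into

$$
x_1+\Big(\frac{a}{s-s^2}+O(a^2)\Big)x_2x_3 .
$$

Both claims follow by diagonalizing a $2\times2$ block, and in both cases $\|\Phi\|_*=O(a)$.

## 6. Linear analogies with dependent attributes

The last example shows that dependence destroys exact parallelograms. Nevertheless, the answers to analogy questions do not change.

The spectral embedding is $W_x=(\sqrt{\lambda_j}\,v_j(x))_{j\le K}$. Let $\widetilde W_x$ be this vector divided by its first coordinate, a normalization familiar from spectral clustering [15]. For uniform frequencies, and so for model (3), $\widetilde W$ is a constant multiple of $W$.

**Theorem 2.** *Suppose that $\min_k\sigma_k-\max_{k\ne l}\sigma_k\sigma_l\ge\delta>0$, and let $K=d+1$. There is $\varepsilon_1>0$, depending only on $\bar s$ and $\delta$, such that the following holds whenever $\|\Phi\|_*\le\varepsilon_1$. Let $x,x',x'',x^*$ be words with $x^*=x-x'+x''$, and put $Y=\widetilde W_x-\widetilde W_{x'}+\widetilde W_{x''}$. Every word $y$ at Hamming distance $n$ from $x^*$ satisfies*

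$$
|Y-\widetilde W_y|^2\ \ge\ |Y-\widetilde W_{x^*}|^2+\frac{\delta n}{16}.
$$

*In particular, the top-1 accuracy is exactly one.*

**Proof sketch.** In the coordinates $f_{\{k\}}$ of Theorem 1(c), each entry of the parallelogram's defect is $O(\varepsilon)$. This bounds its length only by $O(\varepsilon\sqrt d)$, far more than the distance between neighboring words. However, changing $n$ attributes moves these coordinates by $O(n)$ in $\ell^1$. The defect can therefore favor a competitor by only $O(\varepsilon n)$, whereas the competitor pays order $\delta n$. Appendix A3 gives the proof.

**A bound on the coupling is necessary.** Take $d=3$, $q_k=1$, $s_k=1/2$, and $\Phi=\varepsilon x_1x_2y_1y_2$ up to a constant. Write $\tau=\tanh\varepsilon$. The normalized eigenvalues of $x_1$ and $x_2$ exceed $1/2$, that of $x_3$ equals $1/2$, and that of $x_1x_2$ is $(1+4\tau)/(4+\tau)$. For $\tau>2/7$, the embedding with $K=4$ ignores the third attribute.

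## 7. Analogy accuracy at large embedding dimension

When the bands overlap, an embedding that contains every attribute also contains nonlinear modes. We can determine their effect exactly for $\Phi=0$ and $q_k=1$.

We use the test of [1]. Write $x^a$ for $x$ with attribute $a$ flipped. A question is solved if $x^{ab}$ is the unique word nearest to $W_{x^a}+W_{x^b}-W_x$. The accuracy is averaged over $x$ and $a\ne b$.

Draw the $s_k$ independently from an atomless law $\rho$ with compact support in $(0,1)$. With $H$ the binary entropy in nats, define

$$
\mathcal H(\beta)=\int H\Big(\frac{s^\beta}{1+s^\beta}\Big)\,d\rho(s).
$$

This function decreases strictly from $\log2$ to $0$ on $[0,\infty)$.

**Theorem 3.** *Suppose that $d^{-1}\log K\to\kappa\in(0,\log2]$, and put $\beta=\max\{1,\mathcal H^{-1}(\kappa)\}$. Almost surely, the top-1 accuracy converges to*

$$
\rho\big(\{s:s^\beta<1/3\}\big)^2 .
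$$

The proof is in Appendix A4. For every such $\rho$, the limit is one when $\kappa$ is small enough. It is nonincreasing in $\kappa$ and settles at $\rho(\{s<1/3\})^2$. For nearly equal signals above $1/3$, accuracy is lost near $K=e^{dH(1/4)}\approx1.755^d$.

## 8. Discussion

The explanation of analogies in [1] does not depend on an exact factorization of word statistics. It is enough that each attribute interacts weakly with all the others taken together. The permitted strength does not shrink as attributes are added, and the conclusions hold at every word, however rare.

### Limitations

Our hypothesis sums the absolute values of the couplings. It therefore excludes dense couplings of size $d^{-1/2}$ with random signs. Theorem 1(a) is an additive bound and gives no relative precision for eigenvalues below $\varepsilon\lambda_1$. We assume the full vocabulary and exact statistics. Theorem 3 concerns independent attributes and, like the test in [1], allows the query words as candidate answers.

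# Appendices

In A1 and A2, constants depend only on $\bar s$ and may change from line to line.

## A1. Conditional expectations under weak dependence

**The matrices $P^{(k)}$.** We drop the index $k$. The determinant is $s(1+q)^2$, and testing on $(1,1)$ gives $\lambda_+\ge2$. Hence $0<\sigma=s(1+q)^2/\lambda_+^2\le s$. The ratio $R\ge1$ of the entries of $v_+$ satisfies

$$
R-R^{-1}=\frac{s(1-q^2)}{1-qs}\le2 .
$$

Thus $t=R^{-2}\ge(1+\sqrt2)^{-2}>1/6$, which proves (1).

Define the Markov matrices

$$
T_k(a,b)=\frac{P^{(k)}(a,b)\,v_+^{(k)}(b)}{\lambda_+^{(k)}v_+^{(k)}(a)},\qquad T_0=\bigotimes_{k=1}^dT_k .
$$

Then $T_0u_S=\sigma_Su_S$. Under the stationary law $\pi_k=(v_+^{(k)})^2$, the function $u_k$ has mean zero. Also,

$$
u_k^2=t_k+(1-t_k)u_k .
$$

The coefficients on the right are nonnegative and sum to one, and $|u_k|\le1$. It follows that

$$
\|FF'\|_1\le\|F\|_1\|F'\|_1,\qquad \max|F|\le\|F\|_1 .
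$$

In particular, exponentials and reciprocals can be bounded through their power series.

For a real function $G(x,y)$, let $E_G$ and $\operatorname{Cov}_G$ denote expectation and covariance over $y$, at fixed $x$, under the law proportional to $T_0(x,y)e^{G(x,y)}$. Both return functions of $x$.

**Lemma 1.** *If $\|G\|_*\le\eta\le(1-\bar s)/10$, then for all $F,F'$:*

*(i) $\|E_GF\|_1\le\|F\|_1$ and $\|(E_G-E_0)F\|_1\le\frac{3\eta}{1-\bar s}\|F\|_1$;*

*(ii) $\|\operatorname{Cov}_G(F,F')\|_1\le C\|F\|_*\|F'\|_1$;*

*(iii) $\|(E_G-E_0)F\|_*\le C\eta\|F\|_*$.*

**Proof.** Let $A_k^0$ average over $y_k$ with law $T_k(x_k,\cdot)$. It replaces $u_k(y_k)$ by $\sigma_ku_k(x_k)$, so it is a contraction for $\|\cdot\|_1$. The conditional average over $y_k$ in the interacting model is

$$
A_kF=\frac{A_k^0(e^{G_{[k]}}F)}{A_k^0(e^{G_{[k]}})},
$$

and $E_GA_k=E_G$. Since $\|e^{G_{[k]}}-1\|_1\le e^\eta-1$ and $\eta\le1/10$,

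$$
\|(A_k-A_k^0)F\|_1\le\frac{2(e^\eta-1)}{2-e^\eta}\|F\|_1\le3\eta\|F\|_1 . \tag{5}
$$

Write $U_S=u_S(y)$. For $k\in S$, this gives

$$
A_kU_S=\sigma_ku_k(x_k)U_{S\setminus k}+R_{S,k},\qquad\|R_{S,k}\|_1\le3\eta . \tag{6}
$$

Thus $\|A_kU_S\|_1\le\theta$, where $\theta=\bar s+\frac3{10}(1-\bar s)<1$.

(i) The map $E_G$ commutes with multiplication by functions of $x$. Its operator norm is therefore $n=\max_S\|E_GU_S\|_1$. For $S\ne\emptyset$, choose $k\in S$ and use $E_GU_S=E_GA_kU_S$. We obtain $n\le\max(1,\theta n)$, so $n\le1$.

By (6), the errors $e_S=\|(E_G-E_0)U_S\|_1$ satisfy $e_S\le\bar s\,e_{S\setminus k}+3\eta$, with $e_\emptyset=0$. Hence $e_S\le3\eta/(1-\bar s)$.

(ii) Let $k\in S$. Since $F-F_{[k]}$ does not depend on $y_k$,

$$
\operatorname{Cov}_G(F,U_S)=\operatorname{Cov}_G(F,A_kU_S)+E_G\big[F_{[k]}(U_S-A_kU_S)\big]. \tag{7}
$$

The covariance vanishes for $S=\emptyset$. As in (i), the map $F'\mapsto\operatorname{Cov}_G(F,F')$ has norm $n'=\max_S\|\operatorname{Cov}_G(F,U_S)\|_1$. Equation (7) gives $n'\le\theta n'+2\|F\|_*$, which proves (ii).

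(iii) Fix $k$, and put $G^-=G-G_{[k]}$, $F^-=F-F_{[k]}$ and $Z=e^{G_{[k]}}$. Deleting terms does not increase $\|\cdot\|_*$. We have

$$
E_GF^-=E_{G^-}F^-+\frac{\operatorname{Cov}_{G^-}(F^-,Z-1)}{E_{G^-}Z}.
$$

Neither $E_{G^-}F^-$ nor $E_0F^-$ depends on $x_k$. Consequently,

$$
\big\|((E_G-E_0)F)_{[k]}\big\|_1\le\|(E_G-E_0)F_{[k]}\|_1+\left\|\frac{\operatorname{Cov}_{G^-}(F^-,Z-1)}{E_{G^-}Z}\right\|_1 .
$$

By (i), $\|E_{G^-}Z-1\|_1\le\|Z-1\|_1\le e^\eta-1$. Parts (i) and (ii) now bound both terms by $C\eta\|F\|_*$. ∎

## A2. Proof of Theorem 1

We may assume $\varepsilon>0$, since $\varepsilon=0$ is the independent model.

### The leading eigenvector

For a function $h$ of one word, put $G(x,y)=\Phi(x,y)+h(y)$ and

$$
\Psi(h)(x)=\log\sum_yT_0(x,y)e^{G(x,y)}=\int_0^1(E_{\tau G}G)(x)\,d\tau .
$$

The function $E_0(\Phi-\Phi_{[k]})$ does not depend on $x_k$, so $\|E_0\Phi\|_*\le\varepsilon$. Also, $\|T_0h\|_*\le\bar s\|h\|_*$. For small $\varepsilon+\|h\|_*$, Lemma 1(iii) gives

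$$
\|\Psi(h)\|_*\le\varepsilon+\bar s\|h\|_*+C(\varepsilon+\|h\|_*)^2 .
$$

The map $\Psi$ acts continuously on functions modulo constants, where $\|\cdot\|_*$ is a norm. If $\varepsilon_0$ is small, it preserves the closed ball of radius $2\varepsilon/(1-\bar s)$. Brouwer's theorem yields $h$ in this ball with $\Psi(h)-h$ constant.

Then $\varphi_0e^h$ is a positive eigenvector of $M$. By the Perron–Frobenius theorem, it equals $v_1$ once a constant is added to $h$.

**Normalization of model (3).** Apply the same argument to $-\Psi$, with the interaction

$$
\Phi_1=\sum_{k\ne l}\operatorname{artanh}(s_{kl})\,x_ky_l,\qquad\|\Phi_1\|_*\le2\varepsilon .
$$

It gives $g$ with $\|g\|_*\le C\varepsilon$ and $g+\Psi(g)$ constant. The symmetric matrix $M_0e^{\Phi_1+g(x)+g(y)}$ therefore has constant row sums. By Sinkhorn's theorem, only one doubly stochastic matrix can be obtained from a positive matrix by positive row and column scalings. So this matrix is a multiple of the $M$ defined by (3), as claimed in Section 4.

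### Reduction to a Markov operator

Define $Tf=M(v_1f)/(\lambda_1v_1)$ and $\pi=v_1^2$. The operator $T$ is self-adjoint on $L^2(\pi)$. It has orthonormal eigenfunctions $\psi_j=v_j/v_1$ and eigenvalues $\lambda_j/\lambda_1$. Moreover, $Tf=E_G[f(y)]$ for $G=\Phi+h(y)$. Lemma 1 gives

$$
\|(T-T_0)f\|_1\le C\varepsilon\|f\|_1,\qquad\|(T-T_0)f\|_*\le C\varepsilon\|f\|_* . \tag{8}
$$

Applying the first bound to $(T_0-\lambda_j/\lambda_1)\psi_j=(T_0-T)\psi_j$ completes the proof of (b).

We will use the following observation, a finite-dimensional case of [16]. The Hilbert norm of a self-adjoint operator equals its spectral radius, so it is at most the operator norm induced by $\|\cdot\|_1$. For uniform frequencies and $q_k=1$, the operators $T=2^{-d}M=E_\Phi$ and $T_0=2^{-d}M_0$ are both symmetric. The observation and Lemma 1(i) then give (4).

### Comparison with Glauber dynamics

The proof of Lemma 1 is unchanged if each $T_k(a,\cdot)$ is replaced by $\pi_k$, which amounts to setting $\sigma_k=0$. With $G=2h(y)$, the resulting law of $y$ is $\pi$. Let $B_k$ be the conditional average over attribute $k$ under $\pi$. Equation (5) and Lemma 1 give, for some $\eta=C\varepsilon$,

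$$
\|B_ku_S\|_1\le\eta\quad(k\in S),\qquad|\operatorname{Cov}_\pi(f,g)|\le C\|f\|_*\|g\|_1 . \tag{9}
$$

Decrease $\varepsilon_0$ so that $\eta\le1/24$.

For positive rates $r=(r_k)$, define $L_r=\sum_kr_k(I-B_k)$ and $r_S=\sum_{k\in S}r_k$. Each $I-B_k$ is an orthogonal projection in $L^2(\pi)$. Thus $L_r$ is positive semidefinite and increases with $r$. Since $B_ku_S=u_S$ for $k\notin S$,

$$
\|L_ru_S-r_Su_S\|_1\le\eta\,r_S . \tag{10}
$$

It follows that $I-\tau L_r$ is a contraction for $\|\cdot\|_1$ when $\tau>0$ is small. Hence so is $e^{-\tau L_r}$ for every $\tau\ge0$.

Now take $r_k=-\log\sigma_k$, so that $r_k\ge r_0:=-\log\bar s$. Duhamel's formula and (10) give

$$
\|e^{-L_r}u_S-\sigma_Su_S\|_1
=\left\|\int_0^1e^{-(1-\tau)L_r}(r_S-L_r)u_S\,e^{-\tau r_S}\,d\tau\right\|_1\le\eta .
$$

Together with (8), this bounds $T-e^{-L_r}$ by $C\varepsilon$ in the norm induced by $\|\cdot\|_1$. The difference is self-adjoint on $L^2(\pi)$, so the same bound holds in Hilbert norm.

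Let $\omega_j(r)$ be the eigenvalues of $L_r$ in increasing order. Weyl's inequality yields

$$
|\lambda_j/\lambda_1-e^{-\omega_j(r)}|\le C\varepsilon . \tag{11}
$$

### Counting eigenvalues

Let $\omega_j^0(r)$ be the numbers $r_S$ in increasing order, so that $e^{-\omega_j^0(r)}=\sigma_{(j)}$. Put $\xi_*=r_0/(24\eta)$. We claim that, for $r_0\le\xi\le\xi_*$,

$$
\begin{aligned}
\omega_j^0(r)\le\xi&\ \Longrightarrow\ \omega_j(r)\le\xi+12\eta\xi^2/r_0,\\
\omega_j^0(r)\ge\xi&\ \Longrightarrow\ \omega_j(r)\ge\xi-12\eta\xi^2/r_0 .
\end{aligned} \tag{12}
$$

Let $a=8\eta\xi\le r_0/3$, and round each $r_k$ up to a multiple $r_k'$ of $a$. Then $r\le r'\le(1+a/r_0)r$. By monotonicity,

$$
\omega_j(r)\le\omega_j(r')\le(1+a/r_0)\,\omega_j(r),
$$

and the same inequalities hold for $\omega_j^0$.

By (10), the column Gershgorin discs of $L_{r'}$ in the basis $(u_S)$ lie in the discs with centers $r'_S\in a\mathbb Z$ and radii $\eta r'_S$. For a multiple $c$ of $a$ in $[0,2\xi]$,

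$$
c(1+\eta)<c+a/2<(c+a)(1-\eta).
$$

The line $\operatorname{Re}z=c+a/2$ therefore separates the discs with centers at most $c$ from all the others. By Gershgorin's counting theorem, $L_{r'}$ has exactly $\#\{S:r'_S\le c\}$ eigenvalues below $c+a/2$.

If $\omega_j^0(r)\le\xi$, take $c=\omega_j^0(r')\le(1+a/r_0)\xi$. This gives $\omega_j(r)\le\xi+a\xi/r_0+a/2$.

If $\omega_j^0(r)\ge\xi$, take for $c$ the largest multiple of $a$ strictly below $\xi$. Fewer than $j$ centers are at most $c$, so $\omega_j(r')\ge\xi-a/2$. This gives $\omega_j(r)\ge\xi-a/2-a\xi/r_0$.

Both errors are at most $3a\xi/(2r_0)=12\eta\xi^2/r_0$, which proves (12). They are also at most $\xi/2$.

Part (a) is trivial for $j=1$. For $j\ge2$ we have $\omega_j^0(r)\ge r_0$. If $\omega_j^0(r)\le\xi_*$, use (12) with $\xi=\omega_j^0(r)$ to obtain

$$
|e^{-\omega_j(r)}-\sigma_{(j)}|\le\frac{12\eta}{r_0}\,\xi^2e^{-\xi/2}\le C\varepsilon .
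$$

Otherwise, use (12) with $\xi=\xi_*$. Both $e^{-\omega_j(r)}$ and $\sigma_{(j)}$ are then at most $e^{-\xi_*/2}\le C\varepsilon$. With (11), this proves (a).

### Isolated eigenspaces

Let $z_0$ be the midpoint of the gap in (c). Let $\Pi$ and $\Pi_0$ be the spectral projections of $T$ and $T_0$ for eigenvalues above $z_0$. If the constant in (c) is large enough, both have rank $K$ by (a).

On the line $z=z_0+i\tau$, the diagonal operator $(z-T_0)^{-1}$ has norm at most $(\delta^2/4+\tau^2)^{-1/2}$. This holds for $\|\cdot\|_1$, and for $\|\cdot\|_*$ on functions modulo constants. Both $T$ and $T_0$ act on that quotient because they fix constants. By (8) and a Neumann series, in either norm,

$$
\|(z-T)^{-1}-(z-T_0)^{-1}\|\le\frac{C\varepsilon}{\delta^2/4+\tau^2}.
$$

Integrate along the line and close the contour on the right, where the difference decays as $|z|^{-2}$. We obtain

$$
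\|(\Pi-\Pi_0)f\|_1\le\frac{C\varepsilon}\delta\|f\|_1,\qquad\|(\Pi-\Pi_0)f\|_*\le\frac{C\varepsilon}\delta\|f\|_* . \tag{13}
$$

The factor in (13) is below one if the constant in (c) is large enough, so $\Pi$ is injective on the range of $\Pi_0$. The functions $f_S=\Pi u_S$ then form the required basis. ∎

## A3. Proof of Theorem 2

Constants may now depend on $\delta$ as well. Put $\varepsilon=\|\Phi\|_*$. The leading $d+1$ sets are the empty set and the singletons. Since $\sigma_k\ge\delta$, Theorem 1(a) gives $\lambda_{d+1}>0$ for small $\varepsilon$.

Let $f_k=\Pi u_k$ and $f=(f_1,\dots,f_d)$. The functions $1,f_1,\dots,f_d$ span the same space as $\psi_1,\dots,\psi_{d+1}$.

**The metric in these coordinates.** Define

$$
\Gamma_{kl}=\operatorname{Cov}_\pi(f_k,f_l),\qquad\Gamma'_{kl}=\operatorname{Cov}_\pi(f_k,Tf_l),\qquad Q=\Gamma^{-1}\Gamma'\Gamma^{-1}.
$$

Write $f=J\psi+\text{const}$, where $\psi=(\psi_2,\dots,\psi_{d+1})$ and $J$ is invertible. Let $\Lambda=\operatorname{diag}(\lambda_j/\lambda_1)_{j=2}^{d+1}$. Then $\Gamma=JJ^\top$ and $\Gamma'=J\Lambda J^\top$, so $Q=J^{-\top}\Lambda J^{-1}$. For coefficients $\mu_x$ that sum to zero, it follows that

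$$
\Big|\sum_x\mu_x\widetilde W_x\Big|^2=\Big(\sum_x\mu_xf(x)\Big)^{\!\top}Q\,\Big(\sum_x\mu_xf(x)\Big). \tag{14}
$$

For $c\in[-1,1]^d$, put $u_c=\sum_lc_lu_l$ and $f_c=\Pi u_c$. Then $\|u_c\|_*\le1$. By (8) and (13),

$$
\|f_k-u_k\|_1+\|f_c-u_c\|_*+\|Tf_c-T_0u_c\|_*\le C\varepsilon . \tag{15}
$$

The identity (7), applied to $\pi$, gives

$$
\operatorname{Cov}_\pi(u_c,u_k)=\operatorname{Cov}_\pi(u_c,B_ku_k)+c_k\,\mathbb E_\pi[u_k(u_k-B_ku_k)]=c_kt_k+O(\varepsilon).
$$

Here we used (9), the formula for $u_k^2$, and $\mathbb E_\pi u_k=\mathbb E_\pi B_ku_k=O(\varepsilon)$. Combining this with (9) and (15), we find, uniformly in $k$ and $c$,

$$
(\Gamma c)_k=t_kc_k+O(\varepsilon),\qquad(\Gamma'c)_k=\sigma_kt_kc_k+O(\varepsilon).
$$

Since $t_k\ge1/6$, it follows that $Q=\operatorname{diag}(\sigma_k/t_k)+O(\varepsilon)$ in the $\ell^\infty$ operator norm. The error is symmetric, so its Euclidean operator norm is also $O(\varepsilon)$. For small $\varepsilon$, therefore,

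$$
Q\succeq\tfrac\delta2I,\qquad\|Q\|_{\infty\to\infty}\le C .
$$

**Comparing candidates.** Put

$$
z=f(x)-f(x')+f(x'')-f(x^*),\qquad w=f(y)-f(x^*).
$$

Each $u_k$ is affine in $x_k$, so (15) gives $|z|_\infty\le C\varepsilon$. If $y_k\ne x_k^*$, then $|w_k|\ge1+t_k-C\varepsilon\ge1/2$. Hence $|w|_2^2\ge n/4$.

Flipping one attribute changes any function $g$ by at most $2\|g\|_*$. As $\|f_c\|_*\le2$,

$$
|w|_1=\max_{c\in[-1,1]^d}|f_c(y)-f_c(x^*)|\le4n .
$$

By (14),

$$
|Y-\widetilde W_y|^2-|Y-\widetilde W_{x^*}|^2=w^\top Qw-2w^\top Qz\ge\frac{\delta n}8-C\varepsilon n .
$$

This is at least $\delta n/16$ when $\varepsilon_1$ is small enough. ∎

## A4. Proof of Theorem 3

Almost surely, the products $\sigma_S$ are distinct and the empirical law of the signals converges to $\rho$. Fix such a sequence. Put $w_k=-\log s_k$ and $w(S)=\sum_{k\in S}w_k$. The retained sets form a family $\mathcal F=\{S:w(S)\le\ell\}$ for some $\ell$. Up to scale, $W_x=(\sqrt{\sigma_S}\,u_S(x))_{S\in\mathcal F}$.

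### The margin of an analogy

Fix $a\ne b$. A competitor differs from $x^{ab}$ on a nonempty set $J$. For $i,j\in\{0,1\}$, let $m_{ij}$ be the sum of $\sigma_S$ over those $S\in\mathcal F$ for which $|S\cap J|$ is odd, $\mathbf 1_{a\in S}=i$ and $\mathbf 1_{b\in S}=j$.

Coordinate $S$ of the query equals that of $W_{x^{ab}}$, unless $S$ contains both $a$ and $b$, in which case it is multiplied by $-3$. All word vectors have the same length. The competitor's squared distance to the query therefore exceeds the target's by

$$
4(m_{00}+m_{10}+m_{01}-3m_{11}). \tag{16}
$$

### Locating the cutoff

For $\gamma>0$, let $\mathbb Q_\gamma$ include each $k$ independently with probability $s_k^\gamma/(1+s_k^\gamma)$. Thus $\mathbb Q_\gamma(S)\propto e^{-\gamma w(S)}$. Its entropy is $d(\mathcal H(\gamma)+o(1))$, and the mean $\mu_d(\gamma)$ of $w(S)$ decreases strictly in $\gamma$. We have

$$
\#\{S:w(S)\le\mu_d(\gamma)\}=e^{d(\mathcal H(\gamma)+o(1))}.
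$$

The upper bound holds because each such set has probability at least $e^{-d(\mathcal H(\gamma)+o(1))}$. For the lower bound, apply Chebyshev's inequality under $\mathbb Q_{\gamma'}$ with $\gamma'>\gamma$, and let $\gamma'\downarrow\gamma$.

Define $\beta_d\ge1$ by $\mu:=\mu_d(\beta_d)=\min\{\ell,\mu_d(1)\}$. The count shows that $\beta_d\to\beta$. In particular, $\ell$ is at least of order $d$, so $\mathcal F$ contains every singleton for large $d$.

### A local limit theorem with a parity constraint

We follow the Fourier method of [17]. Let $J'=J\setminus\{a,b\}$. Let $\mathcal P$ be a nonempty class consisting of all $R\subseteq[d]\setminus\{a,b\}$ with a prescribed parity of $|R\cap J'|$. Sample $R$ with the inclusion probabilities $p_k$ of $\mathbb Q_{\beta_d}$, conditioned on $\mathcal P$, and put $X=w(R)-\mu$. The $p_k$ lie in $[c,1/2]$ for a fixed $c>0$.

The characteristic function of $X$ is

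$$
\frac{\phi_\emptyset(\theta)\pm\phi_{J'}(\theta)}{1\pm\phi_{J'}(0)},\qquad
\phi_{J'}(\theta)=e^{-i\theta\mu}\prod_{k\ne a,b}\big(1-p_k+(-1)^{\mathbf 1_{k\in J'}}p_ke^{i\theta w_k}\big).
$$

The denominator is at least $2c$. Each factor has squared modulus at most

$$
1-2p_k(1-p_k)(1-|\cos\theta w_k|).
$$

The average of $1-|\cos\theta w_k|$ over $k$ is at least a constant times $\theta^2$ near zero. It also converges uniformly on compact sets to a function that is positive for $\theta\ne0$, because $\rho$ has no atoms. On any fixed interval of $\theta$, the characteristic function is thus bounded by $Ce^{-c'd\theta^2}$.

At $\theta=\tau/\sqrt d$, the central limit theorem gives $\phi_\emptyset(\theta)\to e^{-v\tau^2/2}$ for some $v>0$. Moreover, $\phi_{J'}(\theta)-\phi_{J'}(0)\phi_\emptyset(\theta)\to0$ uniformly in $J'$. Indeed, the difference is $O(|J'||\theta|)$ if $|J'|\le d^{1/4}$. Otherwise both terms have modulus at most $(1-c)^{|J'|}$.

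Let $g$ be an integrable function whose Fourier transform has compact support. Fourier inversion and dominated convergence give

$$
\sqrt d\;\mathbb E\,g(X)\to(2\pi v)^{-1/2}\int g,\qquad\sup_{z\in\mathbb R}\sqrt d\;|\mathbb E\,g(X-z)|=O(1).
$$

The indicator of an interval lies between two such functions whose integrals are arbitrarily close, by the Beurling–Selberg construction. Hence, for every bounded interval $I$,

$$
\sqrt d\;\mathbb P(X\in I)\to(2\pi v)^{-1/2}|I|,\qquad\sup_z\sqrt d\;\mathbb P(X\in z+I)=O(1). \tag{17}
$$

These statements hold along any sequence of choices of $a,b,\mathcal P$, and so hold uniformly in them.

### The limiting accuracy

Let $Z(\xi)$ be the sum of $\sigma_R$ over $R\in\mathcal P$ with $w(R)\le\ell-\xi$. Up to a factor that does not depend on $\xi$, it equals

$$
\mathbb E\big[e^{(\beta_d-1)X};\ X\le\ell-\mu-\xi\big].
$$

We claim that, uniformly for bounded $\xi\ge0$,

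$$
Z(\xi)/Z(0)\to e^{-(\beta-1)\xi}. \tag{18}
$$

If $\beta>1$, then $\ell=\mu$ for large $d$, and (18) follows from (17) by dominated convergence.

If $\beta=1$, the weight $e^{(\beta_d-1)X}$ is at most one on $\{X\le\ell-\mu\}$, and it tends to one on bounded intervals. By (17), the expectation at $\xi=0$, multiplied by $\sqrt d$, tends to infinity. A bounded change in $\xi$ alters the expectation by only $O(d^{-1/2})$. This proves (18).

We now evaluate (16). If $m_{11}=0$, the margin is positive, since any singleton in $J$ contributes to it. Otherwise, compare $m_{11}$ with a term that has the same parity class. By (18), up to uniform $o(1)$ errors,

$$
\frac{m_{11}}{m_{01}}=s_a^\beta\ \ \text{if }a\notin J,\qquad
\frac{m_{11}}{m_{10}}=s_b^\beta\ \ \text{if }b\notin J,\qquad
\frac{m_{11}}{m_{00}}=(s_as_b)^\beta\ \ \text{if }a,b\in J .
$$

Fix $\zeta>0$ and let $d$ be large. If both $s_a^\beta$ and $s_b^\beta$ are at most $1/3-\zeta$, then (16) is positive for every $J$, and the question is solved for every base word.

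If $s_a^\beta\ge1/3+\zeta$, take $J=\{b\}$. Then $m_{00}=m_{10}=0$, so (16) is negative and the question fails for every base word. The same holds with $a$ and $b$ exchanged.

Average over pairs, let $d\to\infty$, and then let $\zeta\to0$. Since $\rho$ has no atoms, the accuracy converges to $\rho(\{s:s^\beta<1/3\})^2$. ∎
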